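# The price of the monotony condition in the production rate variation problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The largest fractions (Hamilton) procedure gives the best outputs for each instant of the PRV problem, but these need not form a sequence. We determine how closely a sequence can follow its error at all instants at once. Over all instances and numbers of variants, the best factor is exactly 2 for the sum of absolute discrepancies, exactly $(3+\sqrt5)/2$ for the greatest discrepancy, and exactly 3 for all symmetric norms together. For the sum of squares it lies between 5 and $3+2\sqrt2$.

## 1. Introduction

A mixed-model line makes one unit per instant. It has to make $u_i\ge1$ units of each of $V$ variants, $U$ units in all. In the production rate variation (PRV) problem of Miltenburg (1989), the cumulative output of each variant should stay close to its proportional share.

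Bautista, Companys and Corominas (1994) show that the largest fractions procedure (LF) solves the problem for any single instant. This holds for sums of a common convex discrepancy function and for maxima of a common quasi-convex one. When the LF solutions are monotone, as in both of their examples, one sequence is optimal at every instant for all these criteria. In general, however, LF may take back a unit already made, which is the Alabama paradox. Those authors, like Kubiak and Sethi (1991) and Steiner and Yeomans (1993), then use assignment problems to optimize one aggregate over the instants.

This leaves open how much of the instant-by-instant optimality of LF can be kept. Earlier work addresses neighbouring questions:

- Still (1979) and Balinski and Young (1979) characterize the monotone methods that satisfy quota. Gölz, Peters and Procaccia (2022) and Cembrano et al. (2024) give polyhedral descriptions.
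- Tijdeman (1980) constructs sequences with all discrepancies at most $1-1/(2V-2)$, the best bound in terms of $V$.
- Lebacque, Jost and Brauner (2007) study whether the classical aggregates have common optima.
- Janson and Linusson (2012) compute how often the paradox occurs.

Quota and Tijdeman's bound are absolute guarantees, and say little at instants where LF is very accurate. We shall see that on some instances every sequence satisfying quota has, at some instant, a greatest discrepancy at least $V/4-1$ times that of LF.

We therefore study the worst ratio to the optimum over all instants. This criterion comes from incremental optimization; see Mettu and Plaxton (2003). To our knowledge, neither the sharp ratios below nor the existence of a constant valid for all symmetric norms was known.

Section 2 defines the ratio and states the results. Section 3 constructs the sequences. Section 4 gives the instances that limit any improvement, and Section 5 lists what remains open. The longer proofs are in the appendices.

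## 2. The PRV problem: comparison of a sequence with the LF solutions

Put $r_i=u_i/U$, and let $q_{ih}=r_ih$ be the ideal output of variant $i$ at instant $h$. A *sequence* is a family of integers $x_{ih}$ $(0\le h\le U)$ with $x_{i0}=0$, $x_{iU}=u_i$ and

$$\sum_{i=1}^V x_{ih}=h,\qquad x_{ih}\le x_{i,h+1}.$$

The last requirement is the *monotony condition*. We write $x_h$ and $q_h$ for the vectors at instant $h$.

The LF vector $L_h$ is obtained by rounding $q_h$ down and giving one more unit to the variants with the largest fractional parts until the total is $h$. Ties may be broken in any way.

A norm on $\mathbb R^V$ is *symmetric* if it is unchanged by permutations and sign changes of the coordinates. Such a norm is nondecreasing in the absolute value of each coordinate. Examples are $\|e\|_c=(\sum_i|e_i|^c)^{1/c}$ for $c\ge1$, $\|e\|_\infty=\max_i|e_i|$, and the sum of the $k$ largest $|e_i|$.

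Among nonnegative integer vectors $y$ with sum $h$, the vector $L_h$ minimizes $\sum_if(y_i-q_{ih})$ for every nonnegative convex $f$ with $f(0)=0$ (Bautista, Companys and Corominas 1994, Appendix 1). The sum of the $k$ largest $|e_i|$ equals

$$\min_{\tau\ge0}\Big[k\tau+\sum_i\max(0,|e_i|-\tau)\Big],$$

so $L_h$ minimizes this sum for every $k$. By the dominance theorem of Fan (1951), inequality in all these sums implies inequality in every symmetric norm. Hence $L_h$ minimizes $\|y-q_h\|$ for every symmetric norm.

The *ratio* of a sequence, for a given norm, is the least $C$ such that

$$\|x_h-q_h\|\le C\,\|L_h-q_h\|\qquad(0\le h\le U).$$

The *price* of a norm on $\mathbb R^V$ is the supremum, over all demands $u_1,\dots,u_V$, of the least ratio of a sequence. We denote by $P_c$ the supremum over $V$ of the price of $\|\cdot\|_c$.

**Theorem.**

**(a)** *Every instance has a sequence whose ratio is at most 3 for all symmetric norms simultaneously. For $V\ge3$, every symmetric norm on $\mathbb R^V$ has price at least $2-1/(V-1)$.*

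**(b)** $P_1=2$.

**(c)** $P_\infty=\Phi^2=(3+\sqrt5)/2$, *where $\Phi$ is the golden ratio.*

**(d)** *For $1<c<\infty$ we have $P_c\ge(1+2^c)^{1/c}$. Consequently $P_c\to3$ as $c$ decreases to 1, and no smaller constant can replace 3 in (a). Moreover, $\sqrt5\le P_2\le1+\sqrt2$.*

*Sequences meeting the upper bounds can be found in time polynomial in $U$.*

In particular, $P_c$ is discontinuous at $c=1$ and is not monotone in $c$.

A sequence extends to all $h$ by $x_{i,h+U}=x_{ih}+u_i$. The theorem thus also gives the best factors by which a house-monotone apportionment method can approximate Hamilton's method at every house size.

## 3. The PRV problem: determination of sequences with bounded ratio

Both constructions prescribe integer bounds

$$\underline x_{ih}\le x_{ih}\le\overline x_{ih},$$

with $\underline x_{ih}\le u_i$, $\overline x_{ih}\ge0$, $\overline x_{i0}=0$ and $\underline x_{iU}=u_i$. We turn them into a matching problem, as Steiner and Yeomans (1993) and Brauner and Crama (2004) do for a constant tolerance.

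Let $(i,k)$ denote unit $k$ of variant $i$, for $1\le k\le u_i$. It is *forbidden* at $h$ if $k>\overline x_{ih}$, and *required* at $h$ if $k\le\underline x_{ih}$. Let $a_{ik}$ be the last instant at which it is forbidden, and $b_{ik}$ the first at which it is required. For $s<t$, put

$$J(s,t)=\{(i,k):\ s\le a_{ik},\ b_{ik}\le t\}.$$

A sequence within the bounds exists provided that

$$a_{ik}<b_{ik}\ \text{ for every unit},\qquad |J(s,t)|\le t-s\ \text{ for all } s<t. \tag{1}$$

To see this, allow unit $(i,k)$ the positions $a_{ik}+1,\dots,b_{ik}$. The positions allowed to a set of units split into maximal intervals, and the window of each unit lies in one of them. So (1) gives Hall's condition, and the units can be matched to the positions. The first $h$ positions then contain every unit required at $h$ and none that is forbidden at $h$. Their counts by variant therefore satisfy the bounds.

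Since the windows are intervals, the matching is found by the earliest due date rule (Glover 1967): fill each position in turn with an available unit of least $b_{ik}$.

We shall use the following test for the second part of (1). Suppose that real vectors $A\le B$ satisfy

$$\sum_i(B_i-A_i)\le t-s,\qquad A_i\le k-1\ \text{ and }\ k\le B_i\ \text{ for all }(i,k)\in J(s,t). \tag{2}$$

Then variant $i$ has at most $B_i-A_i$ units in $J(s,t)$, and so $|J(s,t)|\le t-s$.

The first choice of bounds starts from rounding to the nearest integer. Put

$$n_{ih}=\lfloor q_{ih}+\tfrac12\rfloor,\qquad S_h=h-\sum_in_{ih},$$

and require, for every $i$,

$$\begin{cases}n_{ih}\le x_{ih}\le n_{ih}+1&\text{if }S_h>0,\\ x_{ih}=n_{ih}&\text{if }S_h=0,\\ n_{ih}-1\le x_{ih}\le n_{ih}&\text{if }S_h<0.\end{cases} \tag{3}$$

Thus exactly $|S_h|$ variants depart from their nearest integer, each by one unit. This is the smallest possible total correction. LF makes a correction of this form, and **Appendix 1** shows that the corrected variants can always be chosen so as to respect monotony.

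By **Appendix 2**, any sequence satisfying (3) has ratio at most 3 for every symmetric norm, at most 2 for $\|\cdot\|_1$, and at most $1+\sqrt2$ for $\|\cdot\|_2$.

For the greatest discrepancy we impose the desired inequality directly. With $\mu_h=\|L_h-q_h\|_\infty$, require

$$\lceil q_{ih}-\Phi^2\mu_h\rceil\le x_{ih}\le\lfloor q_{ih}+\Phi^2\mu_h\rfloor. \tag{4}$$

**Appendix 3** shows that these bounds also satisfy (1). This gives all the upper bounds of the theorem.

Because the guarantees hold at each instant, they persist under any nonnegative weighting of the instants. For example, one sequence satisfying (3) is within a factor 2 of the LF lower bound for both of Miltenburg's absolute-value objectives, and within $3+2\sqrt2$ for both of his quadratic ones. We do not claim that the factors are sharp for these sums over instants.

## 4. Examples

**Two instants.** Let $N=V-1\ge2$. Take $N$ variants with demand $2j+1$ and one rare variant with demand 1, so that $U=N(2j+1)+1$. Put

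$$h=Nj+1,\qquad h'=U-h=N(j+1),\qquad \sigma=\frac hU,\qquad \gamma=\frac{1-\sigma}{N}\le\frac12 .$$

Then $h<h'$. Table 1 gives the ideal outputs and an integer vector with the correct sum at each instant. The rare variant is listed first.

| Instant | Ideal outputs | Integer vector |
|---|---|---|
| $h$ | $(\sigma,\ j+\gamma,\dots,j+\gamma)$ | $(1,\ j,\dots,j)$ |
| $h'$ | $(1-\sigma,\ j+1-\gamma,\dots,j+1-\gamma)$ | $(0,\ j+1,\dots,j+1)$ |

Table 1

At both instants the LF error is therefore at most $\|(1-\sigma,\gamma,\dots,\gamma)\|$.

If a sequence places the rare unit after $h$, some other variant has output at least $j+1$ at $h$. Otherwise the rare unit is present at $h'$, and some other variant has output at most $j$ there. In either case the error at one of the two instants is at least $\|(\sigma,1-\gamma,\gamma,\dots,\gamma)\|$.

As $j\to\infty$ we have $\sigma\to1/2$. The price of any symmetric norm is consequently at least

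$$\frac{\|(\tfrac12,\,1-\gamma,\,\gamma,\dots,\gamma)\|}{\|(\tfrac12,\,\gamma,\,\gamma,\dots,\gamma)\|},\qquad\text{with }\gamma=\frac1{2N}. \tag{5}$$

In the numerator, replace the $N$ coordinates other than $1-\gamma$ by their mean, which is $2\gamma(1-\gamma)$. By convexity and symmetry this does not increase the norm. The result is a permutation of $2(1-\gamma)$ times the vector in the denominator. So (5) is at least $2-1/N$, which completes (a) and (b).

For $1<c<\infty$ we have $N\gamma^c\to0$ as $N\to\infty$, and (5) tends to $(1+2^c)^{1/c}$. This completes (d). For the sum of the two largest discrepancies, (5) tends to 3.

As a numerical case, take the demands $(1,5,5,5,5)$. The LF sum of squares is $20/49$ at instants 9 and 12, whereas every sequence has at least $48/49$ at one of them.

**A chain of instants.** For the greatest discrepancy, (5) gives only 2. To reach $\Phi^2$ we use groups of variants with widely separated rates, observed at instants whose successive gaps shrink rapidly. At each observation, half of the variants still in motion come practically to a stop, while the discrepancies of the others grow a little. A sequence with a small ratio must have served every stopped variant, and at the last observation it is one position short.

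The instance is given in **Appendix 4**. For any integers $m/2<T<m$, it shows that

$$P_\infty\ \ge\ \min\Big\{\frac{m-1}{m-T},\ \frac{m+T-2}{T}\Big\}. \tag{6}$$

For $m=13$ and $T=8$ this is $19/8$. If $m\to\infty$ and $T/m\to1/\Phi$, the two terms tend to $1/(1-1/\Phi)$ and $1+\Phi$. Both limits equal $\Phi^2$, which completes (c).

**Sequences that satisfy quota.** Quota means $\lfloor q_{ih}\rfloor\le x_{ih}\le\lceil q_{ih}\rceil$. Every sequence minimizing $\max_{i,h}|x_{ih}-q_{ih}|$ satisfies it, because that minimum is less than 1. Gölz, Peters and Procaccia (2022) observe that an apportionment within quota may have no monotone extension within quota. The following instance makes this obstruction costly.

For $m\ge4$, take $m$ variants with demand $m-1$ and $m$ rare variants with demand 1, so that $V=2m$ and $U=m^2$. At $h=m^2-2m$ their ideal outputs are $m-3+2/m$ and $1-2/m$, respectively. The LF error in $\|\cdot\|_c$ is thus $2V^{1/c}/m$.

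At the later instant $m^2-m-1$, the first $m$ variants have ideal output $m-2+1/m^2$. Quota gives them at least $m(m-2)$ units, leaving at most $m-1$. Some rare variant has therefore not yet appeared, and its discrepancy at $h$ was $1-2/m$. Every sequence satisfying quota has ratio at least

$$(V/4-1)\,V^{-1/c},$$

which is unbounded for each $1<c\le\infty$. A constant ratio for these norms requires giving up quota.

**Webster's procedure.** This procedure orders the units by the dates $(k-\frac12)/r_i$. Take one variant with even demand $m$ and $m$ variants with demand 1. The first $m/2$ positions all go to the first variant, whose discrepancy reaches $m/4$. All LF discrepancies are below 1, so the ratio is at least $(V-1)V^{-1/c}/4$. This too is unbounded for $1<c\le\infty$.

## 5. Conclusions

The optimality of LF at every instant and for every symmetric norm can be reconciled with monotony at a factor of 3, and at no smaller factor independent of $V$. The exact factors for the sum and the maximum of the absolute discrepancies are 2 and $(3+\sqrt5)/2$. Each is achieved by the earliest due date rule with suitable windows.

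We have not determined $P_c$ for $1<c<\infty$, nor the exact prices for a fixed number of variants. We also leave open whether a single sequence can always achieve the three factors 2, $\Phi^2$ and 3 together.

## Appendix 1

**Every instance has a sequence that satisfies (3)**

We verify (1). The bounds have the required end values because $S_0=S_U=0$. Also, $n_{ih}$ is nondecreasing in $h$ and $|n_{ih}-q_{ih}|\le\frac12$.

If $(i,k)$ is forbidden at $a$ and $(i,k')$ is required at $b$, with $k\le k'$, then $n_{ia}<k\le k'\le n_{ib}$. Hence $a<b$. In particular $a_{ik}<b_{ik}$.

Now fix $s<t$ and write $J=J(s,t)$.

*Case 1: there are no instants $s\le p\le p'\le t$ with $S_p\le0\le S_{p'}$.*

For a variant $i$ represented in $J$, let $k$ and $k'$ be its least and greatest indices there. Put $a=a_{ik}$ and $b=b_{ik'}$. Then $s\le a<b\le t$, so $S_a>0$ or $S_b<0$. Therefore

$$k'-k+1\le\underline x_{ib}-\overline x_{ia}\le n_{ib}-n_{ia}-1\le q_{ib}-q_{ia}\le r_i(t-s).$$

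Summing over the variants gives $|J|\le t-s$.

*Case 2: such instants exist.*

Let $p$ be the first instant of $[s,t]$ with $S_p\le0$, and $p'$ the last with $S_{p'}\ge0$. Then $p\le p'$. Define

$$A_i=n_{ip}-r_i(p-s),\qquad B_i=n_{ip'}+r_i(t-p').$$

We have $A\le n_p\le n_{p'}\le B$, and

$$\sum_iA_i=s-S_p\ge s,\qquad\sum_iB_i=t-S_{p'}\le t.$$

Moreover, $A_i\le q_{is}+\frac12$ and $B_i\ge q_{it}-\frac12$. Take $(i,k)\in J$, with $a=a_{ik}$ and $b=b_{ik}$.

- If $a\ge p$, then $k-1\ge n_{ia}\ge n_{ip}\ge A_i$.
- If $a<p$, then $S_a>0$, and so $k-1\ge n_{ia}+1\ge q_{is}+\frac12\ge A_i$.
- If $b\le p'$, then $k\le n_{ib}\le n_{ip'}\le B_i$.
- If $b>p'$, then $S_b<0$, and so $k\le n_{ib}-1\le q_{it}-\frac12\le B_i$.

Thus (2) holds. ∎

## Appendix 2

**A sequence that satisfies (3) has ratio at most 3 for every symmetric norm, at most $1+\sqrt2$ for $\|\cdot\|_2$ and at most 2 for $\|\cdot\|_1$**

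Fix an instant and omit its index. The vector $n$ rounds up exactly the coordinates with fractional part at least $\frac12$. Both $n$ and $L$ therefore round up an initial segment of the variants, listed by nonincreasing fractional part. Their totals differ by $S$, so $L$ satisfies (3) too. If $S=0$, then $x=L=n$.

Otherwise, let $X$ and $Y$ be the sets on which $x$ and $L$, respectively, differ from $n$. Each has $|S|$ elements. Pair every $i\in X\setminus Y$ with a distinct $j\in Y\setminus X$, and put

$$e_i=|x_i-q_i|,\qquad d_i=|L_i-q_i|.$$

On unpaired coordinates, $e$ and $d$ agree. On a pair we have $d_i=|n_i-q_i|$ and $d_j\ge\frac12$, so

$$e_i\le1+d_i\le d_i+2d_j,\qquad e_j\le\tfrac12\le d_j. \tag{7}$$

Let $d'$ be obtained from $d$ by exchanging the coordinates in each pair. Then $e\le d+2d'$, and every symmetric norm satisfies $\|e\|\le\|d\|+2\|d'\|=3\|d\|$.

For the squares, (7) gives

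$$e_i^2+e_j^2\le d_i^2+4d_id_j+5d_j^2\le(3+2\sqrt2)(d_i^2+d_j^2),$$

because the middle quadratic form has eigenvalues $3\pm2\sqrt2$. Summing and taking square roots gives the factor $1+\sqrt2$.

Finally consider $\|\cdot\|_1$. The coordinates of $x-q$ sum to zero, so $\|x-q\|_1$ is twice the sum of their positive parts. The same holds for $L-q$.

Suppose that $S>0$, and put $R=\sum_i\max(0,n_i-q_i)$. Adding a unit to $n_i$ increases its term in $R$ by at least $\frac12$ and at most 1. Hence

$$\|x-q\|_1\le2(R+S)\le4(R+S/2)\le2\|L-q\|_1.$$

For $S<0$, the same argument applies to the negative parts. ∎

## Appendix 3

**Every instance has a sequence that satisfies (4)**

Write $C=\Phi^2$, $\theta=\Phi^{-2}$ and $D=\Phi^{-1}$. The proof uses $\theta<D$ and the identities

$$\theta+D=1,\qquad C\theta=1,\qquad CD=1+D.$$

The bounds have the required end values because $\mu_0=\mu_U=0$.

For a unit $(i,k)$, put $a=a_{ik}$, $b=b_{ik}$ and $y(h)=q_{ih}-(k-1)$. The function $y$ is increasing. By (4),

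$$y(a)<1-C\mu_a,\qquad y(b)>C\mu_b. \tag{8}$$

The LF vectors lie within the bounds (4), so $L_{ia}\le k-1$ and $L_{ib}\ge k$. It follows that

$$y(a)\le\mu_a,\qquad y(b)\ge1-\mu_b. \tag{9}$$

Use (8) when the relevant $\mu$ is at least $\theta$, and (9) when it is smaller. In all cases we obtain

$$y(a)<\theta,\qquad y(b)>D. \tag{10}$$

Thus $a<b$. It remains to verify (2) for each $s<t$.

*Case 1: $\mu_h\ge\theta$ throughout $[s,t]$.*

For every unit in $J(s,t)$, (8) gives $y(s)\le y(a)<0$ and $y(t)\ge y(b)>1$. So (2) holds with $A=q_s$ and $B=q_t$.

*Case 2: $\mu_v<\theta$ for some instant $v\in[s,t]$.*

Let $p$ and $p'$ be the first and last instants of $[s,t]$ at which $\mu\le D$. Then $p\le v\le p'$. For every $i$,

$$L_{ip}-L_{iv}\le q_{ip}-q_{iv}+\mu_p+\mu_v<D+\theta=1.$$

By integrality, $L_p\le L_v$. In the same way, $L_v\le L_{p'}$. Define

$$A_i=L_{ip}-r_i(p-s),\qquad B_i=L_{ip'}+r_i(t-p').$$

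Then $A\le L_p\le L_{p'}\le B$, $\sum_iA_i=s$ and $\sum_iB_i=t$. Also $A_i\le q_{is}+D$ and $B_i\ge q_{it}-D$. Take $(i,k)\in J(s,t)$.

- If $a\ge p$, then $y(p)<\theta$ by (10). Hence $L_{ip}\le q_{ip}+D<k$, and $k-1\ge L_{ip}\ge A_i$.
- If $a<p$, then $\mu_a>D$, and (8) gives $y(s)\le y(a)<1-CD=-D$. Hence $k-1>q_{is}+D\ge A_i$.
- If $b\le p'$, then $y(p')>D$ by (10). Hence $L_{ip'}\ge q_{ip'}-D>k-1$, and $k\le L_{ip'}\le B_i$.
- If $b>p'$, then $\mu_b>D$, and (8) gives $y(t)\ge y(b)>CD=1+D$. Hence $k<q_{it}-D\le B_i$.

Thus (2) holds. ∎

## Appendix 4

**The lower bound (6) holds for all integers $m/2<T<m$**

*The variants.* Take groups $G_1,\dots,G_{T+1}$, with $|G_g|=2^{T-g}m$ for $g\le T$ and $|G_{T+1}|=m$. Add two variants, denoted $+$ and $-$. Thus $V=2^Tm+2$.

For $j=0,\dots,T+1$, prescribe the offsets

$$z_i^j=\begin{cases}j/m&\text{if }i\in G_g\text{ and }j<g,\\ (g-2)/m&\text{if }i\in G_g\text{ and }j\ge g,\end{cases}\qquad\qquad z_\pm^j=\pm\frac{m-T}{m}.$$

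In passing from $j-1$ to $j$, the offsets in $G_j$ fall by $1/m$ and those in later groups rise by $1/m$. No others change. For $j\le T$, the later groups together have exactly $|G_j|$ members. Therefore

$$\sum_iz_i^j=0\quad(j\le T),\qquad\sum_iz_i^{T+1}=-1. \tag{11}$$

*The demands.* Let $M$ be a large multiple of $m$. All constants in $O(1/M)$ depend only on $m$ and $T$. For $0\le j\le T+1$, put

$$\Delta_j=M^{T+2-j},\qquad h_j=\Delta_0+\dots+\Delta_j.$$

Choose $w_i^0\in(0,1]$ congruent to $z_i^0$ modulo 1. For $j\ge1$, choose $w_i^j\in[0,1)$ congruent to $z_i^j-z_i^{j-1}$. All these numbers are multiples of $1/m$. Fix $i^*\in G_{T+1}$ and set

$$r_i=\sum_{l=0}^{T+1}\frac{w_i^l}{\Delta_l}\quad(i\ne i^*),\qquad r_{i^*}=1-\sum_{i\ne i^*}r_i.$$

For large $M$, all the rates are positive. With $U=m\Delta_0$, the demands $u_i=r_iU$ are integers, and $h_{T+1}<2\Delta_0\le U$.

For $i\ne i^*$ we have

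$$r_i\Delta_j=\sum_lw_i^lM^{l-j}.$$

The terms with $l>j$ are integers, and those with $l<j$ total $O(1/M)$. Summing over the steps, we find integers $N_i^j$ such that

$$q_{ih_j}=N_i^j+z_i^j+O(1/M). \tag{12}$$

The same holds for $i^*$, since $\sum_iq_{ih_j}$ and $\sum_iz_i^j$ are integers. For large $M$, (11) and (12) give

$$\sum_iN_i^j=h_j\quad(j\le T),\qquad\sum_iN_i^{T+1}=h_{T+1}+1. \tag{13}$$

If $i\in G_g$ and $j>g$, then $w_i^l=0$ for all $l\ge j$, so $r_i\Delta_j=O(1/M)$. The same is true of $+$ and $-$ for $j>0$. Their offsets do not change in these steps either. Hence, for large $M$,

$$N_i^{T+1}=N_i^g\quad(i\in G_g),\qquad N_\pm^{T+1}=N_\pm^0. \tag{14}$$

*The LF errors.* For large $M$, (12) shows that every $N_i^j$ is nonnegative and that $N_-^j\ge1$. For $j\le T$, the vector $N^j$ is thus an admissible output at $h_j$. At $h_{T+1}$, we obtain one from $N^{T+1}$ by removing a unit of variant $-$, whose discrepancy becomes $T/m+O(1/M)$. Since LF is optimal at each instant,

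$$\mu_{h_j}\le\frac{\max\{m-T,\ \min(j,T)\}}{m}+O(1/M)\qquad(0\le j\le T+1). \tag{15}$$

*The error of a sequence.* Let $x$ be any sequence. Suppose first that $x_{ih_0}\ne N_i^0$ for some variant $i$ in a group. Since $z_i^0=0$, its discrepancy is at least $1-O(1/M)$. By (15), the ratio is at least $m/(m-T)-O(1/M)$.

Otherwise, (13) shows that the variants $+$ and $-$ together have output $N_+^0+N_-^0$ at $h_0$. By monotony and (14), their joint output at $h_{T+1}$ is at least $N_+^{T+1}+N_-^{T+1}$. The last equality in (13) then forces some variant $i$, in some group $G_g$, to satisfy $x_{ih_{T+1}}\le N_i^{T+1}-1$.

Using monotony and (14) once more, we get $x_{ih_g}\le N_i^g-1$. By (12), the discrepancy of this variant at $h_g$ is at least $(m+g-2)/m-O(1/M)$. By (15), the ratio of the sequence is, up to $O(1/M)$, at least

$$\frac{m+g-2}{\max\{m-T,\ \min(g,T)\}}\ \ge\ \min\Big\{\frac{m-1}{m-T},\ \frac{m+T-2}{T}\Big\}.$$

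In both cases, letting $M\to\infty$ gives (6). ∎
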